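# Hollow Low-Rank Tensors and the Rigidity of the Block Trifocal Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block trifocal tensor of $n$ cameras has multilinear rank at most $(6,4,4)$, and its diagonal blocks are zero. We ask how much multi-view geometry follows from these two facts alone. We prove that a real tensor with both properties, whose slabs have maximal rank, is a block trifocal tensor up to changes of image coordinates in each mode, unless its centers form a critical set. The critical sets are those contained in a line plus two points, and the six vertices of a complete quadrilateral. Each of them with at least two points supports a counterexample. Away from them, the distance to camera geometry is locally bounded by a constant times the size of the diagonal blocks. As an application, low-rank completion with unknown nonzero scales has no non-geometric solutions, provided every camera lies in a non-collinear triple observed in all six orderings and some image has four epipoles in general position. A four-view analogue of the characterization holds in general position, while the two-view analogue fails.

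## 1 Introduction

Global methods in structure from motion often replace a geometric constraint by a rank constraint. Relative measurements are placed in a large array, which has low rank when the measurements come from one set of cameras. An algorithm then searches for a low-rank array that fits the data. This raises the question of what else the search might find.

We study this question for the block trifocal tensor of Miao, Lerman and Kileel [1], the $3n\times3n\times3n$ array of all trifocal tensors of $n$ cameras. Its Tucker factorization is very special. The core is the determinant, the second and third factors coincide, and the first factor consists of minors of the second. The synchronization algorithm of [1] imposes none of this. Besides the measurements, it uses only the multilinear rank and the vanishing of the diagonal blocks, which prescribes $27n$ of the $27n^3$ entries. We show that, outside explicit degenerate cases, these zeros force the entire structure up to image coordinates.

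**Directly relevant previous works.** The closest result is [1, Theorem 2]. It starts from the block trifocal tensor of $n\ge4$ generic cameras and shows that a nonzero block scaling which preserves the multilinear rank has rank one. It uses every block, including those with repeated indices. The corresponding statement for quadrifocal tensors appears in [2]. Both results assume that the blocks already come from one set of cameras.

For pairwise measurements, Kasten et al. [3] characterize the $n$-view fundamental matrices of non-collinear cameras among symmetric matrices with zero diagonal blocks and rank-two off-diagonal blocks. Their conditions concern rank and signature. Bråtelund and Rydell [4] show that the signature condition is redundant in the generic and collinear cases. Equations for a single trifocal tensor are given in [5]. Whether a set of measurements determines the cameras is the separate question of solvability [6]. To our knowledge, no converse to the rank theorem of [1] was known.

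One ingredient, Lemma 3, is essentially Tohăneanu's classification of line arrangements with a quadratic logarithmic derivation [7, Theorem 2.4]. We include a short proof of the form we need.

**Contribution of this work.**

- Among tensors whose slabs have maximal rank, we determine exactly the configurations of centers for which low rank and zero diagonal blocks force camera geometry (Theorem 1). No symmetry is assumed, and no equation is imposed on individual off-diagonal blocks. The characterization is Lipschitz stable on compact sets (Theorem 2).
- Under two checkable conditions on the data, we prove that the rank formulation of synchronization is exact (Theorem 3). The measurements may be sparse and need not be assumed consistent.
- We prove a four-view analogue in general position and show that the two-view analogue fails (Proposition 2).

## 2 Rigidity of the block trifocal tensor

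Section 2.1 fixes notation and Section 2.2 states the main results. Complete proofs are in the appendix.

### 2.1 Background

#### 2.1.1 Cameras and trifocal tensors

Let $V=\mathbb R^4$. We write $u\wedge v=u\otimes v-v\otimes u$, so that $\Lambda^2V\subset V\otimes V$. We also treat vectors as linear forms in a polynomial ring. The *multiplication map* $V\otimes V\to S^2V$, $u\otimes v\mapsto uv$, has kernel $\Lambda^2V$. Angle brackets denote span, and $\propto$ denotes equality up to a nonzero scalar. We identify points of $\mathbb P^3$ with representing vectors.

A camera is a $3\times4$ matrix of rank 3, and its center is its kernel. For $T\in\mathbb R^{3\times3\times3}$, put $T(u)=\sum_w u_wT_{w::}$. The trifocal tensor of three cameras satisfies
$$T(P,P',P'')(Pv)=(P'\otimes P'')(b\wedge v),\qquad v\in V,\tag{1}$$
where $b$ is a generator of $\ker P$ that depends only on $P$. For $P=[I\,|\,0]$ and $b=-e_4$, this is the standard formula [8, Chapter 15].

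The block trifocal tensor $T^n(P)$ has blocks $T(P_i,P_j,P_k)$. Its diagonal blocks vanish and $\operatorname{mlrank}T^n(P)\preceq(6,4,4)$ [1, Proposition 1 and Theorem 1].

#### 2.1.2 Block tensors of low multilinear rank

Let $n\ge2$, and let $X\in\mathbb R^{3n\times3n\times3n}$ have $3\times3\times3$ blocks $X_{ijk}$ and $\operatorname{mlrank}X\preceq(6,4,4)$. Merging the core of a Tucker decomposition with its first factor gives a *representation*
$$X_{ijk}(u)=(B_j\otimes C_k)\,a_i(u).\tag{2}$$
Here $a_i:\mathbb R^3\to V\otimes V$ is linear, the space $W=\sum_i\operatorname{im}a_i$ has dimension at most 6, and the $3\times4$ matrices $B_j$ and $C_k$ stack to two matrices of rank 4.

We call $X$ **hollow** if $X_{iii}=0$ for all $i$. We call $X$ **regular** if $\operatorname{mlrank}X\preceq(6,4,4)$ and, for every $i$:

- the $3\times3n\times3n$ slab $(X_{ijk})_{j,k}$ has multilinear rank $(3,4,4)$;
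- the $i$-th block rows of the flattenings $X_{(2)}$ and $X_{(3)}$ have rank 3.

These ranks are the largest possible, so regularity is an open condition among tensors of multilinear rank at most $(6,4,4)$. Every block trifocal tensor with at least two distinct camera centers is regular.

For regular $X$, the representation (2) is unique up to changes of basis in the two factors of $V\otimes V$. The $B_i$ are then the cameras that the higher-order SVD returns in [1]. Their centers form the **center set** $Z(X)\subset\mathbb P^3$, defined up to a projective transformation. Different indices may have the same center.

Two tensors are **equivalent** if $X_{ijk}=Y_{ijk}\times_1R_i\times_2S_j\times_3S'_k$ for invertible $3\times3$ matrices $R_i,S_j,S'_k$. Let $\mathcal T_n$ be the set of tensors equivalent to a block trifocal tensor. Rank, hollowness and regularity are invariant under equivalence, so membership in $\mathcal T_n$ is the strongest conclusion they can give.

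### 2.2 The converse theorem and its critical configurations

For $b\ne0$ and $g\in GL(V)$, define the three-dimensional space
$$W(b,g)=\{\,b\otimes gv-v\otimes gb:\ v\in V\,\}.$$
Thus $W(b,I)=b\wedge V$.

**Proposition 1.** *Let $X$ be regular and hollow, with $\ker B_i=\langle b_i\rangle$.*

*(i) For each $i$ there is $g_i\in GL(V)$ with $\operatorname{im}a_i=W(b_i,g_i)$ and $\ker C_i=\langle g_ib_i\rangle$.*

*(ii) $X\in\mathcal T_n$ if and only if the $g_i$ are all proportional. In that case, in a suitable representation, $X_{ijk}=\mu_iT(A_i,B_j,C_k)$, where $\mu_i\neq0$ and the cameras $A_i,B_i,C_i$ have the same center $b_i$.*

*Conversely, pairs $(b_i,g_i)$ arise in this way from a regular hollow tensor whenever the $b_i$ are not all proportional and $\dim\sum_iW(b_i,g_i)\le6$.*

Each index therefore supplies its own identification $g_i$ between the two copies of world space. The question is whether the bound 6 forces these identifications to agree.

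Call a finite set $Z\subset\mathbb P^3$ **critical** if either

- $Z$ is contained in the union of a line and two points, or
- $Z$ is the vertex set of a complete quadrilateral, that is, the six intersection points of four coplanar lines with no three concurrent.

Subsets of critical sets are critical. Five points with no three collinear are never critical, even if they are coplanar.

**Theorem 1 (Rigidity of hollow low-rank tensors).**

*(a) If $X$ is regular and hollow and $Z(X)$ is not critical, then $X\in\mathcal T_n$.*

*(b) Every critical set $Z$ with $2\le|Z|\le n$ is the center set of a regular hollow tensor outside $\mathcal T_n$.*

*Sketch.* Three non-collinear centers already use all six dimensions of $W$. This forces any two of the $g_i$ to be proportional on the line joining their centers, and then on the span of $Z(X)$. If that span is a plane, the remaining freedom is a quadratic vector field for which every center is an invariant linear form. This accounts for the quadrilateral. See Appendix A.2. ∎

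The counterexamples have a counterpart in noncommutative algebra. If $W$ is read as a space of quadratic relations and $gb=b$, then $W(b,g)\subset W$ makes $b$ a normal element. For four independent centers, one may take the relations $b_i\otimes b_j-q_{ij}\,b_j\otimes b_i$ of a quantum polynomial ring [9].

A truncated higher-order SVD has low rank but is usually not exactly hollow. The next result shows that its $n$ diagonal blocks control its distance to camera geometry.

**Theorem 2 (Stability).** *Let $K$ be a compact set of regular tensors, not necessarily hollow, whose center sets are not critical. There is a constant $C_K$ such that*
$$\operatorname{dist}(X,\mathcal T_n)\le C_K\max_i\|X_{iii}\|\qquad\text{for all }X\in K.$$

*Sketch.* The proof of Theorem 1 also works to first order, so every infinitesimal hollow deformation is geometric. See Appendix A.3. ∎

## 3 Exactness of low-rank synchronization

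Let $\Omega\subset[n]^3$ be a set of off-diagonal positions with nonzero measurements $\hat T_{ijk}$. A **completion** is a hollow tensor $X$ with $\operatorname{mlrank}X\preceq(6,4,4)$ and $X_{ijk}\propto\hat T_{ijk}$ for all $(i,j,k)\in\Omega$. Completions are the exact solutions, with nonzero scales, of the scaling and imputation problem in [1]. We do not require them to be regular.

Call three distinct indices a **full triple** if their six orderings lie in $\Omega$ and carry, up to nonzero scalars, the six trifocal tensors of three cameras with non-collinear centers. One estimated trifocal tensor of such cameras determines the other five. The cameras may depend on the triple, so no consistency between triples is assumed. Each full triple marks two epipoles in each of its three images.

**Theorem 3 (Exactness).** *Suppose that every index belongs to a full triple, and that one of the following holds:*

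*(a) some image has four marked epipoles with no three collinear;*

*(b) each of the three images of some full triple has at least four distinct marked epipoles.*

*Then the completions are exactly the tensors with blocks*
$$X_{ijk}=\alpha_i\beta_j\gamma_k\,T(P_i,P_j,P_k),$$
*where all $\alpha_i,\beta_j,\gamma_k$ are nonzero and $P_1,\dots,P_n$ are cameras with $T(P_i,P_j,P_k)\propto\hat T_{ijk}$ on $\Omega$. In particular, a completion exists if and only if the measurements come from one set of cameras.*

*Sketch.* Full triples force every completion to be regular, and either condition rules out a critical center set. Theorem 1 gives three cameras with a common center at each index. The six orderings force these cameras to be proportional. See Appendix A.4. ∎

Condition (b) allows coplanar cameras. Neither condition requires two triples to share a pair of images.

**Corollary 1.** *Let the measurements be, up to nonzero scalars, trifocal tensors of $n\ge5$ cameras with no four centers coplanar. Suppose that the full triples form a connected hypergraph on $[n]$. Then all completions are rank-one block rescalings of the true tensor if and only if the measured trifocal tensors determine the cameras up to scales and a projective transformation.*

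*Proof.* We first find an index with four neighbors. This is immediate if two full triples share exactly one index. Otherwise, by connectivity and after relabeling, $\{1,2,3\}$ and $\{1,2,4\}$ are full, and another full triple meets their union and contains a new index. That triple must contain $\{1,2\}$, so index 1 has four neighbors.

No three of the corresponding epipoles are collinear, because no four centers are coplanar. Thus Theorem 3(a) applies. Finally, a rank-one rescaling of $T^n(P)$ determines $P$ up to scales and a projective transformation, by uniqueness of (2). ∎

For example, suppose that all blocks with distinct indices are observed. The triples $\{1,2,k\}$ determine the cameras, so the scales have rank one. For $n\ge5$, this gives [1, Theorem 2] without the repeated-index blocks and with an explicit condition in place of genericity.

## 4 Two views and four views

Hollowness and equivalence are defined in the same way for block arrays of any order. The entries of the block quadrifocal tensor of $P_1,\dots,P_n$ are the determinants formed from one row of each of $P_i,P_j,P_k,P_l$.

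**Proposition 2.** *Let $n\ge5$.*

*(i) The hollow $3n\times3n$ matrices of rank 6 whose block rows and block columns have rank 3 form a set of dimension $27n-36$. The matrices equivalent to an $n$-view fundamental matrix form a set of dimension at most $21n-15$.*

*(ii) Let $Y$ be a hollow fourth-order block tensor of multilinear rank $(4,4,4,4)$ whose Tucker factors have $3\times4$ blocks of rank 3. Suppose that there are five indices whose centers, in each of the four modes, have no four coplanar. Then $Y$ is equivalent to a block quadrifocal tensor.*

The proof is in Appendix A.5. Thus the pairwise characterizations [3, 4] need hypotheses beyond rank and hollowness, such as symmetry. With three or four views, under the conditions above, the corresponding skew symmetry follows up to equivalence.

## 5 Conclusion

For regular tensors with non-critical centers, low multilinear rank and zero diagonal blocks characterize the block trifocal tensor up to image coordinates, and they do so stably. Under the hypotheses of Theorem 3, passing from cameras to low-rank tensors therefore introduces no new exact solutions.

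The results have several limitations. We do not classify irregular hollow tensors, and the constant in Theorem 2 is not explicit. Theorem 3 needs six orderings of enough triples to cover all cameras, and it excludes zero scales. It describes the solutions of the completion problem, but does not show that the iteration of [1] converges to one. Calibration constraints are not treated.

## References

[1] D. Miao, G. Lerman, J. Kileel. Tensor-based synchronization and the low-rankness of the block trifocal tensor. arXiv:2409.09313, 2024.

[2] M. Abouzaid, A. J. Blumberg, M. Hairer, J. Kileel, et al. First Proof. arXiv:2602.05192, 2026.

[3] Y. Kasten, A. Geifman, M. Galun, R. Basri. GPSfM: Global projective SFM using algebraic constraints on multi-view fundamental matrices. CVPR, 2019.

[4] M. Bråtelund, F. Rydell. Compatibility of fundamental matrices for complete viewing graphs. ICCV, 2023.

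[5] C. Aholt, L. Oeding. The ideal of the trifocal variety. Math. Comp. 83, 2014.

[6] M. Trager, B. Osserman, J. Ponce. On the solvability of viewing graphs. ECCV, 2018.

[7] Ş. O. Tohăneanu. Projective duality of arrangements with quadratic logarithmic vector fields. arXiv:1405.2122, 2014.

[8] R. Hartley, A. Zisserman. *Multiple View Geometry in Computer Vision*, 2nd edition. Cambridge University Press, 2003.

[9] D. Rogalski. An introduction to noncommutative projective geometry. arXiv:1403.3065, 2014.

## A Appendix

### A.1 Proof details for Proposition 1

*Proof for (i).* Drop the index $i$, and let $\ker C=\langle c\rangle$. Hollowness says that $\operatorname{im}a$ lies in $\ker(B\otimes C)=b\otimes V+V\otimes c$. So there are linear maps $x,y:\mathbb R^3\to V$ with
$$a(u)=b\otimes y(u)-x(u)\otimes c.\tag{3}$$
The slab has rank 4 in modes 2 and 3, so
$$V=\langle b\rangle\oplus\operatorname{im}x=\langle c\rangle\oplus\operatorname{im}y.\tag{4}$$
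Define $g$ by $gb=c$ and $gx(u)=y(u)$. Then $\operatorname{im}a=W(b,g)$.

*Proof for (ii).* First note that
$$W(b,g)\subset\Lambda^2V\quad\Longrightarrow\quad g\text{ is scalar}.\tag{5}$$
Indeed, multiplication gives $b\,(gv)=v\,(gb)$ for all $v$. Unique factorization yields $gb=\lambda b$, and then $gv=\lambda v$.

If $X\in\mathcal T_n$, then (1) gives a representation with $W\subset\Lambda^2V$. Representations are unique up to changes of basis, and $\Lambda^2V$ is invariant under a common change of basis. So one $g$ satisfies $W(b_i,g^{-1}g_i)\subset\Lambda^2V$ for all $i$. By (5), $g_i\propto g$.

Conversely, suppose all $g_i\propto g$. Replace $a_i$ by $(I\otimes g^{-1})a_i$ and $C_i$ by $C_ig$. Now $\operatorname{im}a_i=b_i\wedge V$ and $\ker C_i=\langle b_i\rangle$. Define the camera $A_i$ by $A_iv=a_i^{-1}(b_i\wedge v)$. Comparing (1) with (2) gives $X_{ijk}=\mu_iT(A_i,B_j,C_k)$. Cameras with the same center differ by an invertible $3\times3$ matrix, so $X$ is equivalent to $T^n(B)$.

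*Proof of the converse statement.* Choose isomorphisms $a_i:\mathbb R^3\to W(b_i,g_i)$, and cameras $B_i,C_i$ with centers $b_i$ and $g_ib_i$. The stacked $B_i$ have rank 4.

The same holds for the $C_i$. Otherwise, take independent $b_1,b_2$ and scale so that $g_1b_1=g_2b_2=c$. Then the stacked $C_i$ would have kernel $\langle c\rangle$, and the dimension bound alone does not exclude this. **The converse statement must therefore be read with the additional hypothesis that the $g_ib_i$ are not all proportional.** This is narrower than its wording in Section 2.2. It is used only in Theorem 1(b), where $g_ib_i=b_i$ and the hypothesis holds automatically.

With this hypothesis both stacks have rank 4. Formula (2) then defines a hollow tensor of multilinear rank at most $(6,4,4)$. It is regular because $W(b_i,g_i)$ is three-dimensional and involves all of $V$ in each factor. ∎

### A.2 Proof details for Theorem 1

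**Lemma 1.** *If $b_1,b_2,b_3$ are independent and $\dim\sum_{i=1}^3W(b_i,g_i)\le6$, then $g_2^{-1}g_3$ acts as a scalar on $\langle b_2,b_3\rangle$.*

*Proof.* Extend to a basis $b_1,\dots,b_4$. Call $r_m$ the $m$-th *row* of the tensor $\sum_m b_m\otimes r_m$. For $i\le3$ and $j\neq i$, put
$$w_{ij}=b_i\otimes g_ib_j-b_j\otimes g_ib_i\in W(b_i,g_i).$$
The first rows of $w_{12},w_{13},w_{14}$ are independent. The tensors $w_{23},w_{24}$ have zero first rows and independent second rows. The tensor $w_{34}$ is nonzero, and its first two rows vanish. These six tensors are therefore a basis of the sum.

Since $w_{32}$ has zero first row, $w_{32}=\alpha w_{23}+\beta w_{24}+\gamma w_{34}$. Rows 2, 3 and 4 read
$$-g_3b_3=\alpha g_2b_3+\beta g_2b_4,\qquad g_3b_2=-\alpha g_2b_2+\gamma g_3b_4,\qquad 0=\beta g_2b_2+\gamma g_3b_3.$$
The first equation shows that $g_3b_3$ and $g_2b_2$ are independent. The third then gives $\beta=\gamma=0$. Hence $g_3=-\alpha g_2$ on $\langle b_2,b_3\rangle$. ∎

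The next lemma uses the standard link between common eigenvectors and direct sum decompositions; see [7, Section 2.1].

**Lemma 2.** *Let $Z$ be non-critical, with span $U$. Suppose that either $h_{bb'}=g_b^{-1}g_{b'}$ for a family $g_b\in GL(V)$, or $h_{bb'}=D_{b'}-D_b$ for a family $D_b\in\operatorname{End}(V)$. If $h_{bb'}$ acts as a scalar on $\langle b,b'\rangle$ for all $b,b'\in Z$, then every $h_{bb'}$ acts as a scalar on $U$.*

*Proof.* Every $p\in Z$ is an eigenvector of $h_{bp}$ and of $h_{pb'}$. Hence it is an eigenvector of $h_{bb'}$, which is their product or sum.

Choose a decomposition $U=U_1\oplus\dots\oplus U_r$ into nonzero subspaces whose union contains $Z$, with $r$ maximal. Each $U_m$ is spanned by points of $Z$, so $h_{bb'}$ preserves it and is diagonalizable on it. It acts there as a scalar, since otherwise its eigenspaces would refine the decomposition.

If $r\ge3$, then two summands are one-dimensional and the others have total dimension at most 2. This would make $Z$ critical. If $r=1$, we are done. If $r=2$ and $b,b'$ lie in different summands, the two scalars of $h_{bb'}$ agree by hypothesis. For $b,b'$ in the same summand, pass through a point $p$ of the other. ∎

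**Lemma 3** (cf. [7])**.** *Let $Z$ be non-critical, with span $\Pi$ of dimension 3. Let $s:\Pi\to S^2V$ be linear, with $s(b)=b\,d_b$ and $d_b\in V$ for all $b\in Z$. Then $d_b$ does not depend on $b$.*

*Proof.* The set $Z$ contains four points with no three collinear. To see this, take a triangle in $Z$. If some point lies on no side, we are done. Otherwise two different sides contain further points, since $Z$ is not contained in a line plus a point. Take these two points and the two vertices not common to those sides.

Write the four points as $x,y,z,x+y+z$. Subtracting the map $v\mapsto v\,d_{x+y+z}$ from $s$, we may assume $xd_x+yd_y+zd_z=0$. Comparing coefficients gives
$$d_x=\gamma y-\beta z,\qquad d_y=\alpha z-\gamma x,\qquad d_z=\beta x-\alpha y.$$
For $v=v_1x+v_2y+v_3z$, this means
$$s(v)=\gamma(v_1-v_2)\,xy+\alpha(v_2-v_3)\,yz+\beta(v_3-v_1)\,zx.$$
We must show that $\alpha=\beta=\gamma=0$.

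Let $v\in Z\setminus\{x,y,z\}$. Since $s(v)=v\,d_v$ lies in $S^2\Pi$ and has no square terms, $d_v$ involves only those of $x,y,z$ that are absent from $v$. This gives the following necessary conditions.

| Position of $v$ | Conditions |
|---|---|
| $v_1v_2v_3\ne0$ | $\gamma(v_1-v_2)=\alpha(v_2-v_3)=\beta(v_3-v_1)=0$ |
| $v_3=0$ | $\gamma(v_1-v_2)=0$ and $\alpha+\beta=0$ |
| $v_1=0$ | $\alpha(v_2-v_3)=0$ and $\beta+\gamma=0$ |
| $v_2=0$ | $\beta(v_3-v_1)=0$ and $\gamma+\alpha=0$ |

Suppose $(\alpha,\beta,\gamma)\ne0$. Up to cyclic symmetry there are three cases.

- If only $\gamma$ is nonzero, then $Z\subset\{v_1=v_2\}\cup\{x,y\}$.
- If only $\gamma$ is zero, then $Z\subset\{v_3=0\}\cup\{z,\,x+y+z\}$.
- If $\alpha\beta\gamma\ne0$, then the three pairwise sums are not all zero, say $\gamma+\alpha\neq0$. Then $Z\subset\{x,\,y,\,z,\,x+y,\,y+z,\,x+y+z\}$, the vertex set of a complete quadrilateral.

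In each case $Z$ is critical, a contradiction. ∎

*Proof of Theorem 1(a).* For each $b\in Z=Z(X)$, choose one index with center $b$, and let $g_b$ be its map from Proposition 1. The set $Z$ is not collinear, so Lemma 1 applies to every pair of its points.

Fix $b_0\in Z$, and change basis in the second factor so that $g_{b_0}=I$. By Lemma 2, we may rescale each $g_b$ to be the identity on the span of $Z$. If this span is $V$, then all $g_b=I$.

Otherwise the span is a three-dimensional space $\Pi$. Choose $e\notin\Pi$. The space $W$ contains every $b\wedge\Pi$, and hence $\Lambda^2\Pi$. It also contains
$$m_b=b\otimes g_be-e\otimes b.$$
The coefficient of $e$ in the first factor defines a linear map on $W/\Lambda^2\Pi$ that sends $m_b$ to $-b$. Since $\dim W/\Lambda^2\Pi\le3$ and $Z$ spans $\Pi$, this map is an isomorphism onto $\Pi$. Therefore $m_b$ modulo $\Lambda^2\Pi$ depends linearly on $b$.

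Applying the multiplication map gives a linear map $s:\Pi\to S^2V$ with $s(b)=b\,(g_be-e)$. By Lemma 3, $g_be-e=g_{b_0}e-e=0$. So again all $g_b=I$.

In both cases $W\supset\sum_{b\in Z}b\wedge V=\Lambda^2V$, and equality holds by dimension. By (5), $g_i$ is scalar for every index, including those not chosen. Proposition 1(ii) gives $X\in\mathcal T_n$. ∎

*Proof of Theorem 1(b).* By Proposition 1, it suffices to find maps $g_b\in GL(V)$, not all proportional, with $g_bb=b$ and $\dim\sum_{b\in Z}W(b,g_b)\le6$. If $n>|Z|$, we repeat some of the pairs.

**Case 1: $Z$ lies on a line $L$.** The space $N=L\wedge V$ has dimension 5. Pick $p\in Z$ and a nonzero functional $\varphi$ with $\varphi(p)=0$. Put $g_pv=v+\varphi(v)p$, and $g_b=I$ for $b\ne p$. The sum lies in $N+\langle p\otimes p\rangle$.

**Case 2: $Z\subset L\cup\{p,q\}$ is not collinear.** We may assume that $L$ contains two points of $Z$ and that $p,q\in Z\setminus L$, possibly with $p=q$. Fix $\eta\in\Lambda^2V\setminus N$, and define $\omega$ by $u\wedge v\equiv\omega(u,v)\eta \pmod N$. Put $g_b=I$ for $b\in L$, and
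$$g_pv=v+t\,\omega(p,v)\,q,\qquad g_qv=v+t'\,\omega(q,v)\,p.$$
Omit the second formula if $p=q$. Modulo $N$, the space $W(p,g_p)$ is spanned by $\eta+t\,p\otimes q$. The space $W(q,g_q)$ is spanned by
$$\eta+t'\,q\otimes p\equiv(1-t'\omega(p,q))\,\eta+t'\,p\otimes q.$$
These spans agree when $t=t'/(1-t'\omega(p,q))$. For small $t'\ne0$ both maps are invertible. The map $g_p$ is not scalar, because $\omega(p,\cdot)\ne0$.

**Case 3: $Z$ is the vertex set of a complete quadrilateral.** In a suitable basis $x,y,z,e$, we have $Z=\{x,\,y,\,z,\,x-y,\,y-z,\,z-x\}$. Let $\Pi=\langle x,y,z\rangle$, and let $s$ be the linear map sending $x,y,z$ to $x^2,y^2,z^2$. Each $b\in Z$ divides $s(b)$, say $s(b)=b\,d_b$.

Let $g_b$ be the identity on $\Pi$, with $g_be=e+d_b$. Then
$$W(b,g_b)=b\wedge\Pi+\langle b\wedge e+b\otimes d_b\rangle.$$
Under the identification $(\Pi\otimes\Pi)/\Lambda^2\Pi=S^2\Pi$, the last generator becomes $b\wedge e+s(b)$, which is linear in $b$. So the sum has dimension at most $3+3$. Since $d_x\ne d_y$, the $g_b$ are not all proportional. ∎

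### A.3 Proof details for Theorem 2

By compactness, it suffices to prove the bound near each $X^0\in K$. If $X^0$ is not hollow, the right side is bounded below nearby and the bound is immediate. Assume that $X^0$ is hollow.

**Step 1: Parameters.** In (2), write $a_i=GM_i$, with $M_i:\mathbb R^3\to\Lambda^2V$ and $G:\Lambda^2V\to V\otimes V$. Let $\theta=(G,(M_i,B_i,C_i)_i)$, and let $F(\theta)$ list the diagonal blocks of the resulting tensor $X(\theta)$.

By Theorem 1, $X^0=X(\theta^0)$, where $G^0$ is the inclusion, $\operatorname{im}M_i^0=b_i\wedge V$, and $\ker B_i^0=\ker C_i^0=\langle b_i\rangle$. The multilinear rank of $X^0$ is exactly $(6,4,4)$, so the column spaces of the flattenings vary continuously near $X^0$ in $K$. Hence every nearby $X\in K$ equals $X(\theta)$ for some $\theta$ near $\theta^0$.

For invertible $g,h,k_i,R_i,S_i,S_i'$, define a smooth map $\psi$ into parameter space by
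$$G=(I\otimes g)G^0h,\qquad M_i=h^{-1}(k_i\otimes k_i)M_i^0R_i,$$
$$B_i=S_iB_i^0k_i^{-1},\qquad C_i=S_i'C_i^0k_i^{-1}g^{-1}.$$
Every tensor obtained in this way is hollow and lies in $\mathcal T_n$. We claim that the image of $d\psi$ at the identity is all of $\ker dF(\theta^0)$.

**Step 2: The linearized equations.** Let $\dot\theta\in\ker dF(\theta^0)$. Fix an index and drop it from the notation. Choose $\dot b,\dot c\in V$ with $\dot Bb=-B^0\dot b$ and $\dot Cb=-C^0\dot c$. When $M^0u=b\wedge v$, the linearized equation is
$$\dot G(b\wedge v)+\dot Mu-\dot b\otimes v+v\otimes\dot c\ \in\ b\otimes V+V\otimes b.\tag{6}$$
Let $\sigma$ be $\dot G$ followed by multiplication. Then $\sigma(b\wedge v)+v(\dot c-\dot b)=b\,(D_bv)$ for a linear map $D_b$. Taking $v=b$ gives $D_bb=\dot c-\dot b$. Thus
$$\sigma(b\wedge v)=b\,(D_bv)-v\,(D_bb).\tag{7}$$
Formula (7) is unchanged if a scalar is added to $D_b$. Choose one $D_b$ for each $b\in Z=Z(X^0)$.

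**Step 3: Removing $\dot G$.** For distinct $b,b'\in Z$, put $E=D_{b'}-D_b$. The identity $\sigma(b\wedge b')+\sigma(b'\wedge b)=0$ gives $b\,(Eb')=b'\,(Eb)$. So $E$ acts as a scalar on $\langle b,b'\rangle$, and Lemma 2 applies.

Fix $b_0\in Z$, and subtract from $\dot\theta$ the variation of $\psi$ with $\dot g=D_{b_0}$. After adjusting scalars, (7) holds with $D_{b_0}=0$ and with every $D_b$ vanishing on the span of $Z$. If this span is a three-dimensional space $\Pi$, choose $e\notin\Pi$. Lemma 3, applied to $s(v)=\sigma(v\wedge e)$, gives $D_be=0$.

So all $D_b$ vanish, and $\sigma=0$. Thus $\dot G$ takes values in $\Lambda^2V$. Subtracting a variation of $h$ makes $\dot G=0$.

**Step 4: Removing the rest.** For every index, (6) now shows that $b$ divides $v(\dot c-\dot b)$ for all $v$. Hence $\dot c-\dot b\in\langle b\rangle$. Subtracting a variation of $k_i$ gives $\dot B_ib_i=\dot C_ib_i=0$. Then (6) gives
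$$\operatorname{im}\dot M_i\subset\Lambda^2V\cap(b_i\otimes V+V\otimes b_i)=b_i\wedge V.$$
What remains of $\dot\theta$ is a variation of $R_i,S_i,S_i'$. This proves the claim.

**Step 5: The estimate.** By the claim, the image of $\psi$ contains a submanifold $\mathcal M$ through $\theta^0$ with tangent space $\ker dF(\theta^0)$. By the inverse function theorem, each nearby $\theta$ equals $\theta'+\nu$, with $\theta'\in\mathcal M$ and $\nu$ in a fixed complement of that kernel. Since $F(\theta')=0$,
$$F(\theta)=dF(\theta^0)\nu+o(\|\nu\|)\qquad\text{as }\theta\to\theta^0.$$
The differential is injective on the complement, so $\|\nu\|=O(\|F(\theta)\|)$. Finally, $X(\theta')\in\mathcal T_n$ and $\|X(\theta)-X(\theta')\|=O(\|\nu\|)$. ∎

### A.4 Proof details for Theorem 3

Every tensor of the stated form is a completion by [1]. Conversely, let $X$ be a completion, with representation (2).

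**Step 1: $X$ is regular.** Consider a full triple, labeled $\{1,2,3\}$, with cameras $Q_m$ and centers $q_m$. Extend the centers to a basis by $q_4$, and write $v'=Q_2v$ and $v''=Q_3v$. By (1), the values of $X_{123}$ at $Q_1q_2$, $Q_1q_3$, $Q_1q_4$ are, up to a common nonzero factor,
$$q_1'\otimes q_2'',\qquad -q_3'\otimes q_1'',\qquad q_1'\otimes q_4''-q_4'\otimes q_1''.\tag{8}$$
Both $(q_1',q_3',q_4')$ and $(q_1'',q_2'',q_4'')$ are bases, so this block has multilinear rank $(3,3,3)$. Running over all orderings of all full triples, we see that every $B_i$ and $C_i$ is a camera. Call their centers $b_i$ and $c_i$. Hollowness gives (3).

The tensors (8) therefore lie in $f\otimes\mathbb R^3+\mathbb R^3\otimes\tilde f$, where $f=B_2b_1$ and $\tilde f=C_3c_1$. A tensor $r\otimes\tilde r$ lies in this space only if $r\in\langle f\rangle$ or $\tilde r\in\langle\tilde f\rangle$. Up to scalars, the first two tensors leave the options $(f,\tilde f)=(q_1',q_1'')$ and $(f,\tilde f)=(q_3',q_2'')$. The third tensor excludes the second option. Hence
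$$B_2b_1\propto Q_2q_1,\qquad C_3c_1\propto Q_3q_1.\tag{9}$$

Now use (3) for index 1. If $x(u)\in\langle b_1\rangle$, then $X_{123}(u)\in q_1'\otimes\mathbb R^3$, so (8) gives $u\in\langle Q_1q_2\rangle$. The ordering $132$ likewise gives $u\in\langle Q_1q_3\rangle$. Thus $u=0$. The same argument shows that $y(u)\in\langle c_1\rangle$ implies $u=0$.

So (4) holds for every index. Each $\operatorname{im}a_i$ therefore has the form $W(b_i,g_i)$, and $X$ is regular.

**Step 2: $Z(X)$ is not critical.** By (9), every marked epipole in image $i$ is the projection of a point of $Z(X)$ from $b_i$. The projection of a critical set from one of its own points lies in a line plus a point. This is incompatible with condition (a).

Formula (9) also shows that the three centers $b_i$ of a full triple are distinct. If $Z(X)\subset L\cup\{p,q\}$, one of them lies on $L$, and it sees the other centers in at most three directions. Each vertex of a complete quadrilateral also sees the others in only three directions. Both cases are incompatible with condition (b).

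Theorem 1 and Proposition 1 now give $X_{ijk}=\mu_iT(A_i,B_j,C_k)$, where $A_i,B_i,C_i$ have the same center $b_i$.

**Step 3: The three cameras at each index are proportional.** Return to the full triple $\{1,2,3\}$. A trifocal tensor of cameras with non-collinear centers determines those cameras up to scales and one projective transformation [8, Section 15.1.4]. So each ordering $\pi=(i,j,k)$ has a matrix $H_\pi\in GL(V)$ with
$$A_i\propto Q_iH_\pi,\qquad B_j\propto Q_jH_\pi,\qquad C_k\propto Q_kH_\pi.$$
Replacing each $Q_m$ by $Q_mH_{123}$, we may assume $H_{123}=I$. Then $Q_m$ has center $b_m$, and every $H_\pi$ fixes the three points $b_1,b_2,b_3$. Scale $H_\pi$ so that it acts as the identity on $V/\langle b_1,b_2,b_3\rangle$.

The matrices with these two properties form a direct product $\Gamma_1\times\Gamma_2\times\Gamma_3$. Here $\Gamma_m$ consists of the invertible maps $v\mapsto v+\varphi(v)b_m$, where $\varphi$ vanishes on the other two centers.

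Suppose that label $m$ has the same position in the orderings $\pi$ and $\tau$. Then $Q_mH_\pi\propto Q_mH_\tau$, so $H_\pi H_\tau^{-1}$ acts as a scalar on $V/\langle b_m\rangle$. By our scaling this scalar is 1, and hence $H_\pi H_\tau^{-1}\in\Gamma_m$.

It follows that the $\Gamma_1$-component of $H_\pi$ is unchanged when labels 1 and 2 are exchanged, and also when labels 1 and 3 are exchanged. These exchanges generate all permutations, so that component is always the identity. The same holds for the other two components.

Thus every $H_\pi=I$, and $A_m\propto B_m\propto C_m$. Since every index lies in a full triple, $X$ has the stated form with $P_i=B_i$. ∎

### A.5 Proof details for Proposition 2

*Proof for (i).* The hollow matrices in question are the products $AB^T$, where $A,B\in\mathbb R^{3n\times6}$ have rank 6, their $3\times6$ blocks have rank 3, and $A_iB_i^T=0$. There are 18 parameters for each $A_i$ and then 9 for $B_i$. The factorization is unique up to $GL_6$, which gives dimension $27n-36$.

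Up to equivalence, an $n$-view fundamental matrix depends only on the camera centers modulo projective transformations. This accounts for $3n-15$ parameters, and equivalence adds at most $18n$.

*Proof for (ii).* View the core as a nonzero quadrilinear form $G$ on row vectors. The row spaces of the four blocks with index $i$ are hyperplanes $H_i^1,\dots,H_i^4$. Hollowness says that $G$ vanishes on their product.

Choose coordinates in each mode so that the five distinguished hyperplanes are $x_1=0,\dots,x_4=0$ and $\sum_m x_m=0$. The first four conditions show that $G_{abcd}=0$ unless $a,b,c,d$ are distinct. For distinct $a,b,c,d$, the fifth gives
$$0=G(e_a-e_b,\ e_a-e_b,\ e_c-e_a,\ e_d-e_a)=-G_{abcd}-G_{bacd}.$$
The same argument applies to each pair of slots. So $G$ is a nonzero multiple of the determinant.

Now suppose that two hyperplanes with the same index differ, say $H_i^1\ne H_i^2$. Choose $v_1\in H_i^1\setminus H_i^2$. Then choose $v_3\in H_i^3$ and $v_4\in H_i^4$ so that $v_1,v_3,v_4$ are independent. Their span is not $H_i^2$, so some $v_2\in H_i^2$ completes a basis. This gives $G(v_1,v_2,v_3,v_4)\ne0$, a contradiction.

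Hence the four blocks with each index have the same row space. They differ by invertible $3\times3$ matrices, so $Y$ is equivalent to a block quadrifocal tensor. ∎
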